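\documentclass[11pt]{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amsfonts,amsthm,booktabs}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{Theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Hk}{\mathcal{H}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\dKSD}{\mathrm{dKSD}}

\title{A Short Proof that the Directional Kernel Stein Discrepancy
Separates Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Stein goodness-of-fit test of Xu and Matsuda for data on a sphere rests on
their theorem that the directional kernel Stein discrepancy between densities
$p$ and $q$ vanishes exactly when $p=q$. We derive this theorem from one
integration by parts in one variable, applied to the ratio $p/q$. The proof does
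not use Stokes' theorem, a second Stein operator or a kernel embedding. It covers
every dimension, every universal kernel with a $C^1$ function space, and all
$C^1$ densities with $q>0$, and it needs neither moment condition of the original
statement. The same identity gives the closed form of the discrepancy. We also
determine what happens when $q$ has zeros.
\end{abstract}

\section{INTRODUCTION}

Statistical models on the unit sphere $\Sp^{d-1}\subset\R^d$ are often known only
up to a constant factor \cite{mardia}. Kernel Stein discrepancies
\cite{chwialkowski,liu} suit such models, since they do not depend on that
factor. Xu and Matsuda \cite{xu20} constructed one in spherical coordinates, the
directional kernel Stein discrepancy (dKSD), and built goodness-of-fit tests on
it. Their main theorem \cite[Theorem 4]{xu20} says that, for a universal kernel
and smooth densities satisfying two moment conditions,
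\begin{equation}\label{eq:goal}
\dKSD(p,q)=0 \quad\Longleftrightarrow\quad p=q .
\end{equation}

The usual proof of such a statement goes back to \cite{chwialkowski,liu} and was
carried over to manifolds in \cite{xu20,xu21,qu23,qu25}. One proves Stein's
identity by a form of Stokes' theorem, subtracts the Stein operator of $p$ from
that of $q$, and uses universality to show that the derivatives of $\log(q/p)$
vanish. The simplest version on manifolds that we know is that of Qu, Fan and
Vemuri \cite[Theorem 3.4]{qu23}, for an analogous operator on Lie groups. Longer
arguments, under other hypotheses on the kernel, treat alternatives that have no
density \cite{barp18,barp24,qu25}.

Our proof instead reads $\E_p[\A_qf]$, where $\A_q$ is Stein's operator, as the
inner product of $\A_qf$ with $p/q$ in $L^2(q)$, and moves the operator to the
other side. Both ideas have Euclidean precedents. That Stein's operator is the
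negative adjoint of differentiation is the starting point of \cite{ley} and
appears in \cite[Proposition 3.4]{mijoule}; a similar integration by parts
underlies score matching \cite{hyvarinen}. Replacing $p\nabla\log(p/q)$ by
$q\nabla(p/q)$ is the key step of Chewi et al.\ \cite[Section 2.3]{chewi} in
their study of Stein variational gradient descent. This paper adds the following.
\begin{itemize}
\item We obtain the adjoint identity for the operator of \cite{xu20} from the
fundamental theorem of calculus. The singular points of the coordinates, which
obstruct a direct use of Stokes' theorem, need no separate treatment.
\item We deduce both directions of \eqref{eq:goal} at once from this identity and
the definition of universality, with no moment conditions.
\item We recover Stein's identity and the closed form of dKSD
\cite[Theorems 2 and 3]{xu20}, and we settle the case in which $q$ has zeros.
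\end{itemize}

\paragraph{Paper Outline}
Section \ref{sec:background} gives the definitions and describes the existing
proofs. The whole proof of \eqref{eq:goal} consists of Theorem \ref{thm:adjoint}
in Section \ref{sec:operator} and Theorem \ref{thm:main} in Section
\ref{sec:dksd}. Section \ref{sec:assumptions} examines the assumptions on the
densities, and Section \ref{sec:conclusion} concludes.

\section{BACKGROUND}\label{sec:background}

\subsection{Spherical Coordinates}

Let $d\ge2$. The box $B=[0,\pi]^{d-2}\times[0,2\pi]$ is mapped onto $\Sp^{d-1}$ by
\[
x_j=\sin\theta^1\cdots\sin\theta^{j-1}\cos\theta^j\quad(j<d),\qquad
x_d=\sin\theta^1\cdots\sin\theta^{d-1}.
\]
We regard functions on the sphere as functions of $\theta\in B$ and write
$\partial_i=\partial/\partial\theta^i$. A $C^1$ function on the sphere is then
$C^1$ on the closed box, and it takes the same values at $\theta^{d-1}=0$ and
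$\theta^{d-1}=2\pi$. Densities are relative to the uniform distribution, so that
\[
\E_p[g]=\frac1{S_{d-1}}\int_B g\,p\,J\,\dd\theta,\qquad
J(\theta)=\prod_{i=1}^{d-2}(\sin\theta^i)^{d-1-i},
\]
where $S_{d-1}$ is the area of the sphere. An integrand need only be defined in
the interior of $B$, where $J>0$ and the coordinate map is one-to-one.

\subsection{Directional Kernel Stein Discrepancy}

For a positive $C^1$ density $q$ and $f=(f_1,\dots,f_{d-1})$, the Stein operator
of \cite{xu20} is
\begin{equation}\label{eq:operator}
\A_qf=\sum_{i=1}^{d-1}\A_q^if_i,\qquad
\A_q^ig=\partial_ig+g\,\partial_i\log(qJ)=\frac{\partial_i(qJg)}{qJ}.
\end{equation}
Let $\Hk$ be a reproducing kernel Hilbert space (RKHS) of $C^1$ functions on
$\Sp^{d-1}$, with kernel $k$. This includes every smooth kernel, because the RKHS
of a smooth kernel consists of smooth functions
(\cite[Corollary 4.36]{steinwart}, applied in charts). The discrepancy is
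\begin{equation}\label{eq:dksd}
\dKSD(p,q)=\sup\Big\{\E_p[\A_qf]\;:\;f\in\Hk^{d-1},\
\sum_i\|f_i\|_\Hk^2\le1\Big\}.
\end{equation}

As in \cite{xu20}, $C_0$-universality is meant in the sense of Carmeli et al.\
\cite[Section 4]{carmeli}: $\Hk$ is dense in $L^2(\mu)$ for every probability
measure $\mu$. Some authors define it as uniform density in the continuous
functions. That implies the property just stated, since the continuous functions
are dense in $L^2(\mu)$, so our results hold under either definition.

\subsection{Existing Proofs}\label{sec:existing}

Put $L_i=\partial_i\log(q/p)$ and let $h_q$ be the Stein kernel, recalled in
\eqref{eq:h} below. Theorem 4 of \cite{xu20} asserts nonnegativity of the
discrepancy and \eqref{eq:goal} when $p$ and $q$ are smooth, $k$ is
$C_0$-universal, and
\begin{equation}\label{eq:moments}
\E_{x,\tilde x\sim p}[h_p(x,\tilde x)]<\infty,\qquad \E_p\|L\|^2<\infty .
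\end{equation}
Positivity of $q$ is implicit there in the use of $\log q$; see Section
\ref{sec:zeros}.

The proof in \cite{xu20} applies Stokes' theorem to a $(d-2)$-form to get
$\E_p[\A_pf]=0$. It then represents dKSD as the norm of an element of
$\Hk^{d-1}$, identifies this element with the kernel embedding of $L$ by
subtracting $\A_p$ from $\A_q$, and invokes an injectivity theorem from
\cite{carmeli}. The first step needs a further argument, because the form need
not be continuous on the sphere. For $d=3$, $p=1$ and $f=(1,0)$ it is
$\sin\theta^1\,\dd\theta^2$, which has no limit at the poles.

Qu, Fan and Vemuri \cite[Section II-C]{qu23} pointed out this difficulty with
charts, and concluded that the construction is limited to densities supported
inside the chart. Their own proof uses globally defined vector fields and Stokes'
theorem for complete manifolds. It does not directly cover \eqref{eq:operator},
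since $\partial_1$ is not such a field when $d\ge3$.

\section{ADJOINT OF STEIN'S OPERATOR ON
\texorpdfstring{$\Sp^{d-1}$}{THE SPHERE}}\label{sec:operator}

We integrate over the box $B$, one coordinate at a time.

\begin{Theorem}[Adjoint identity]\label{thm:adjoint}
Let $q$ be a positive $C^1$ density and let $r,g$ be $C^1$ functions on
$\Sp^{d-1}$. Then, for $i=1,\dots,d-1$,
\begin{equation}\label{eq:adjoint}
\E_q[r\,\A_q^ig]=-\E_q[g\,\partial_ir].
\end{equation}
\end{Theorem}

\begin{proof}
By \eqref{eq:operator} and the product rule, in the interior of $B$,
\[
qJ\,r\,\A_q^ig+qJ\,g\,\partial_ir=\partial_i(qJgr).
\]
All three terms are bounded, because $q,J,g,r$ are $C^1$ on $B$. Integrate over
$B$, starting with $\theta^i$. The right side gives zero, since $qJgr$ has the
same value at the two ends of the range of $\theta^i$: for $i\le d-2$ the factor
$J$ vanishes at both ends, and for $i=d-1$ every factor is periodic.
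\end{proof}

Taking $r=1$ and summing over $i$ gives Stein's identity $\E_q[\A_qf]=0$, which
is \cite[Theorem 2]{xu20}. In particular, on the sphere the density need not
vanish near the singular points of the coordinates.

\section{SEPARATION OF DISTRIBUTIONS VIA dKSD}\label{sec:dksd}

\subsection{Main Theorem}

We now take $r$ to be the density ratio.

\begin{Theorem}\label{thm:main}
Let $p$ and $q$ be $C^1$ densities on $\Sp^{d-1}$ with $q>0$, and let $k$ be
$C_0$-universal. Then $\dKSD(p,q)\ge0$, with equality if and only if $p=q$.
\end{Theorem}

\begin{proof}
Theorem \ref{thm:adjoint} with $r=p/q$ gives
\begin{equation}\label{eq:key}
\E_p[\A_qf]=\E_q[r\,\A_qf]=-\sum_{i=1}^{d-1}\E_q[f_i\,\partial_ir].
\end{equation}
This is linear in $f$. Its supremum over the unit ball is therefore nonnegative,
and is zero if and only if each of the bounded functions $\partial_ir$ is
orthogonal to $\Hk$ in $L^2(q)$. As $\Hk$ is dense in $L^2(q)$, this means that
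each $\partial_ir$ vanishes almost everywhere on $B$, hence everywhere by
continuity. Equivalently, $r$ is constant. Since $\E_q[r]=1$, that happens if and
only if $p=q$.
\end{proof}

Theorem \ref{thm:main} contains \cite[Theorem 4]{xu20}. It does not assume
\eqref{eq:moments}, and $p$ may have zeros, since we never divide by $p$. Table
\ref{tab:comparison} compares the tools used in the three proofs.

\begin{table}[ht]
\centering\small
\begin{tabular}{l|lll}
\toprule
 & Xu--Matsuda \cite{xu20} & Qu--Fan--Vemuri \cite{qu23} & This paper\\
\midrule
Integration & Stokes' theorem & generalized Stokes & one variable\\
Stein operators & $\A_q$ and $\A_p$ & $\A_q$ and $\A_p$ & $\A_q$\\
Moment conditions & assumed & assumed & none\\
RKHS input & representer, injectivity & density in $C_0$ & density in $L^2(q)$\\
\bottomrule
\end{tabular}
\caption{Ingredients of the proofs. The theorem of \cite{qu23} concerns Lie
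groups, which may be noncompact.}
\label{tab:comparison}
\end{table}

\subsection{Closed Form}

The closed form \cite[Theorem 3]{xu20} was not needed above, but it is what makes
dKSD computable, and it also follows from Theorem \ref{thm:adjoint}. With a tilde
marking action on the second argument, the Stein kernel of \cite{xu20} is
\begin{equation}\label{eq:h}
h_q(x,\tilde x)=\sum_{i=1}^{d-1}\A_q^i\tilde\A_q^i\,k(x,\tilde x).
\end{equation}
Below, $x$ and $\tilde x$ are independent.

\begin{Theorem}\label{thm:closed}
Let $p$ and $q$ be $C^1$ densities with $q>0$, let $r=p/q$, and let $k$ be
smooth. Then
\[
\dKSD^2(p,q)
=\sum_{i=1}^{d-1}\E_{x,\tilde x\sim q}
\big[\partial_ir(x)\,k(x,\tilde x)\,\partial_ir(\tilde x)\big]
=\E_{x,\tilde x\sim p}[h_q(x,\tilde x)],
\]
and the expectations converge absolutely.
\end{Theorem}

\begin{proof}
The functional $g\mapsto\E_q[g\,\partial_ir]$ is bounded on $\Hk$, since
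$|g(x)|\le\|g\|_\Hk\,k(x,x)^{1/2}$. Let $m_i\in\Hk$ represent it. Evaluating the
functional at $k(\cdot,\tilde x)$ and at $m_i$ gives
\[
m_i(\tilde x)=\E_{x\sim q}[k(x,\tilde x)\,\partial_ir(x)],\qquad
\|m_i\|_\Hk^2=\E_q[m_i\,\partial_ir].
\]
By \eqref{eq:key}, $\dKSD^2(p,q)=\sum_i\|m_i\|_\Hk^2$, which is the first
equality. For the second, apply Theorem \ref{thm:adjoint} in $x$ and then in
$\tilde x$:
\[
\E_{x,\tilde x\sim p}[\A_q^i\tilde\A_q^ik]
=-\E_{x\sim q,\,\tilde x\sim p}[\partial_ir(x)\,\tilde\A_q^ik]
=\E_{x,\tilde x\sim q}[\partial_ir(x)\,k\,\partial_ir(\tilde x)].
\]
Each integrand becomes bounded when multiplied by $J(\theta)J(\tilde\theta)$.
This gives absolute convergence and justifies the use of Fubini's theorem.
\end{proof}

\section{ASSUMPTIONS ON THE DENSITIES}\label{sec:assumptions}

\subsection{Null Densities with Zeros}\label{sec:zeros}

One could read \cite[Theorem 4]{xu20} as allowing zeros of $q$, with $L$ and
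$\A_qf$ defined only $p$-almost surely. Under that reading \eqref{eq:goal} can
fail, and the next theorem says exactly when. Here we return to the function $L$
of the usual proof.

\begin{Theorem}\label{thm:zeros}
Let $p$ and $q$ be $C^1$ densities, let $U=\{q>0\}$, and let $k$ be
$C_0$-universal. Assume that $p=0$ almost everywhere outside $U$ and that
$\E_p\|L\|^2<\infty$. Then $\dKSD(p,q)\ge0$, with equality if and only if $p/q$
is locally constant on $U$. If $U$ is connected, equality holds if and only if
$p=q$.
\end{Theorem}

\begin{proof}
Let $w_i=-q\,\partial_i(p/q)$ on $U$ and $w_i=0$ elsewhere. At a point of $U$
where $p>0$ we have $w_i=pL_i$. A zero of $p$ is a minimum, so there
$\partial_ip=0$ and $w_i=0$. Hence, writing $\E_1$ for the uniform expectation,
$\E_1[w_i^2]\le(\max p)\,\E_p[L_i^2]<\infty$. Moreover, for every $C^1$ function
$g$,
\[
pJ\,\A_q^ig=\partial_i(Jpg)+Jg\,w_i\qquad\text{almost everywhere on }B,
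\]
where the left side is read as zero when $p=0$. The first term on the right
integrates to zero, by Theorem \ref{thm:adjoint} for the uniform density and the
functions $1$ and $pg$. Thus
\begin{equation}\label{eq:zeros}
\E_p[\A_qf]=\sum_{i=1}^{d-1}\E_1[f_iw_i].
\end{equation}
As in Theorem \ref{thm:main}, $\dKSD(p,q)$ is nonnegative, and is zero if and
only if every $w_i$ vanishes almost everywhere. The vectors $\partial_ix$ span
the tangent space at almost every point. So the condition says that the
continuous gradient of $p/q$ vanishes on the open set $U$, that is, $p/q$ is
locally constant. If $U$ is connected, then $p=cq$ almost everywhere for a
constant $c$. Integration gives $c=1$, and continuity gives $p=q$ everywhere.
\end{proof}

For $p=q$, equation \eqref{eq:zeros} holds for all $C^1$ functions $f_i$ with
$w_i=0$, so Stein's identity extends to densities with zeros. For a failure of
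\eqref{eq:goal}, take smooth densities $p$ and $p_0$ with disjoint supports, and
put $q=(p+p_0)/2$. Then $L=0$ wherever $p>0$, and $\dKSD(p,q)=0$ although
$p\ne q$.

\subsection{Alternatives without a Derivative}

Our proof moves a derivative onto $p$. Some use of the regularity of $p$ is
unavoidable, because Theorem \ref{thm:main} is false for merely continuous $p$.
On the circle, let $q=1$, so that $\A_qg=g'$, and put
\[
p(\theta)=1+\sum_{j\ge2}2^{-j}\cos(4^j\theta),\qquad
g_j(\theta)=2^{1-j}\sin(4^j\theta),\qquad \ell(g)=\E_p[g'].
\]
Then $p\ge1/2$, $\ell(g_j)=1$ for $j\ge2$, and $g_j\to0$ uniformly.

Let $\Hk_0$ be the RKHS of $k_0=\exp\cos(\theta-\tilde\theta)$. Its squared norm
is $\sum_n|\hat g(n)|^2/a_n$, where the Fourier coefficients $a_n$ of
$\exp\cos t$ are positive and decay faster than any power of $|n|$. Hence $\Hk_0$
contains all trigonometric polynomials, and $\ell$ is bounded on it. The closed
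subspace $\Hk=\ker\ell$ has the smooth kernel $k_0-u(\theta)u(\tilde\theta)$,
where $u\in\Hk_0$ is a unit vector orthogonal to $\Hk$. This kernel is
$C_0$-universal, since each $g\in\Hk_0$ is the uniform limit of
$g-\ell(g)g_j\in\Hk$. Yet $\dKSD(p,q)=0$ by the definition of $\Hk$.

\section{CONCLUSION}\label{sec:conclusion}

Stein's identity, the closed form and the separation theorem of \cite{xu20} all
follow from the identity \eqref{eq:adjoint}. Its proof uses only that the
Jacobian vanishes at the ends of each polar angle and that the last angle is
periodic.

We have not treated the limit law of the test statistic, which \cite{xu20} takes
from the theory of U-statistics. It deserves a separate study, because the square
integrability assumed in that theory can fail. For $d=3$, $q=1$ and
$k=\exp(\kappa x^\top\tilde x)$, equation \eqref{eq:h} gives
$h_q\sim e^\kappa/(\theta^1\tilde\theta^1)$ as $\theta^1,\tilde\theta^1\to0$, so
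$\E_{x,\tilde x\sim q}[h_q^2]=\infty$. The results proved here require no such
moment.

\begin{thebibliography}{99}

\bibitem{barp18}
A.~Barp, C.~J. Oates, E.~Porcu, and M.~Girolami.
\newblock A Riemann--Stein kernel method.
\newblock arXiv:1810.04946, 2018.

\bibitem{barp24}
A.~Barp, C.-J. Simon-Gabriel, M.~Girolami, and L.~Mackey.
\newblock Targeted separation and convergence with kernel discrepancies.
\newblock {\em Journal of Machine Learning Research}, 25, 2024.
arXiv:2209.12835.

\bibitem{carmeli}
C.~Carmeli, E.~De~Vito, A.~Toigo, and V.~Umanit\`a.
\newblock Vector valued reproducing kernel Hilbert spaces and universality.
\newblock {\em Analysis and Applications}, 8(1):19--61, 2010.

\bibitem{chewi}
S.~Chewi, T.~Le~Gouic, C.~Lu, T.~Maunu, and P.~Rigollet.
\newblock SVGD as a kernelized Wasserstein gradient flow of the chi-squared
divergence.
\newblock arXiv:2006.02509, 2020.

\bibitem{chwialkowski}
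K.~Chwialkowski, H.~Strathmann, and A.~Gretton.
\newblock A kernel test of goodness of fit.
\newblock In {\em International Conference on Machine Learning}, pages
2606--2615, 2016.

\bibitem{hyvarinen}
A.~Hyv\"arinen.
\newblock Estimation of non-normalized statistical models by score matching.
\newblock {\em Journal of Machine Learning Research}, 6:695--709, 2005.

\bibitem{ley}
C.~Ley, G.~Reinert, and Y.~Swan.
\newblock Stein's method for comparison of univariate distributions.
\newblock {\em Probability Surveys}, 14:1--52, 2017.

\bibitem{liu}
Q.~Liu, J.~Lee, and M.~Jordan.
\newblock A kernelized Stein discrepancy for goodness-of-fit tests.
\newblock In {\em International Conference on Machine Learning}, pages 276--284,
2016.

\bibitem{mardia}
K.~V. Mardia and P.~E. Jupp.
\newblock {\em Directional Statistics}.
\newblock Wiley, 1999.

\bibitem{mijoule}
G.~Mijoule, G.~Reinert, and Y.~Swan.
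\newblock Stein operators, kernels and discrepancies for multivariate continuous
distributions.
\newblock arXiv:1806.03478, 2018.

\bibitem{qu23}
X.~Qu, X.~Fan, and B.~C. Vemuri.
\newblock Kernel Stein discrepancy on Lie groups: theory and applications.
\newblock arXiv:2305.12551, 2023.

\bibitem{qu25}
X.~Qu and B.~C. Vemuri.
\newblock Theory and applications of kernel Stein discrepancy on Riemannian
manifolds.
\newblock arXiv:2501.00695, 2025.

\bibitem{steinwart}
I.~Steinwart and A.~Christmann.
\newblock {\em Support Vector Machines}.
\newblock Springer, 2008.

\bibitem{xu20}
W.~Xu and T.~Matsuda.
\newblock A Stein goodness-of-fit test for directional distributions.
\newblock arXiv:2002.06843, 2020.

\bibitem{xu21}
W.~Xu and T.~Matsuda.
\newblock Interpretable Stein goodness-of-fit tests on Riemannian manifolds.
\newblock arXiv:2103.00895, 2021.

\end{thebibliography}

\end{document}
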